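# A Four-Point Criterion for Distribution-Free Convergence of Density-Scaled Complexes in Positive Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hickok's density-scaled Čech and Vietoris–Rips complexes measure a sample from a density $f$ on an $n$-manifold $(M,g)$ in the metric $f^{2/n}g$. We ask whether this rescaling makes the required sample size independent of $f$. For connected manifolds of dimension $n\ge2$ and smooth positive densities, the answer in positive homological degrees is decided by one conformal invariant $\kappa$, the supremum of the lifetimes of four-point cycles. If $\kappa<\infty$, the expected bottleneck distance between the diagram of $N$ sample points and that of the density-scaled manifold is at most $160\kappa(2\log N/N)^{1/n}$ for every $f$ and every $N\ge3$. This order is sharp in degree one. If $\kappa=\infty$, the worst-case error in degree one is infinite for every $N\ge4$. The invariant is finite for compact manifolds, for simply connected surfaces, and for $\mathbb R^n$, where the bound therefore needs no tail assumption. No uniform bound holds in degree zero or for the Hausdorff distance. These results use the true metric. When $f$ is an unknown density on $\mathbb R^n$, a plug-in Vietoris–Rips complex is consistent in positive degrees for every $f$, but no estimator of the degree-$n$ diagram is consistent uniformly in $f$.

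## 1 Introduction

The persistent homology of a point cloud is meant to approximate that of the space from which the points were drawn. The number of points that this requires usually depends on the sampling density. A large hole in a region of small probability stays invisible for a long time, and a few points in the tail of a distribution can surround a large hole that is not there.

Hickok [16] proposed to rescale the metric by the density. If points are drawn from a density $f$ on an $n$-dimensional Riemannian manifold $(M,g)$, then they are uniformly distributed for the metric $f^{2/n}g$, which has volume one. Her density-scaled complexes are the Čech and Vietoris–Rips complexes of this metric, up to a factor that depends on the sample size. She proved that they are conformally invariant, and she proved a convergence theorem for each fixed density on a compact connected manifold. The construction is designed to remove the influence of the density, so we ask whether it does so statistically:

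> Is there a single sample size that approximates the persistence diagram of $(M,f^{2/n}g)$ to a given accuracy for every density $f$?

An example suggests that there is not. Join two round spheres by a very long tube of very small area, and scale the surface to have area one. By uniformization, this dumbbell is a density-scaled metric on $\mathbb S^2$. For any fixed sample size, the tube can be made so thin that the sample is unlikely to meet it. The Hausdorff distance from the sample to the surface is then as large as we like, and the sample has a spurious connected component with a very long lifetime.

However, the tube contributes almost nothing to homology in positive degrees. A long thin *handle* would contribute, but it has a large conformal modulus, and a change of density does not change the conformal structure. We show that this distinction accounts for everything that can go wrong, in every dimension $n\ge2$ and every positive degree.

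### 1.1 Contributions

Let $M$ be connected, with $n\ge2$. We do not assume that $M$ is compact or complete. Densities are smooth and positive, with no quantitative bounds. Let $\kappa=\kappa(M,g)$ be the supremum of the lifetime of a one-dimensional class in the Vietoris–Rips complex of four points of $(M,f^{2/n}g)$, taken over all densities and all choices of the points. The *error* of a sample is the interleaving distance between its persistent homology and that of the whole space $(M,f^{2/n}g)$. We prove the following for both complexes.

1. **Uniform convergence.** If $\kappa<\infty$, then for every density and every $N\ge3$, the expected error in positive degrees is at most $160\kappa(2\log N/N)^{1/n}$ (Theorem 1). This covers all compact manifolds and $\mathbb R^n$. It also gives one absolute constant for uniform samples from all simply connected surfaces of area one (Corollary 1).
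2. **A converse.** For $N\ge4$, the worst-case expected error in degree one is at least $\kappa N^{-1/n}/100$. For each fixed density, the error in degree one is at least of order $(\log N/N)^{1/n}$ (Theorem 3). The worst case therefore either has the same order as the best case or is infinite.
3. **Compactness.** If $\kappa<\infty$, then in each positive degree the diagrams of the spaces $(M,f^{2/n}g)$ form a totally bounded set, with an explicit bound on the number of long bars (Corollary 2). The spaces themselves have unbounded diameters.

The main tool is a stability theorem for arbitrary length spaces (Theorem 2). In positive degrees, a point cloud needs to be dense only where the space fails to resemble a tree.

These statements concern the true density-scaled distance, as does the convergence theorem of [16]. In Section 7 we treat an unknown density on $\mathbb R^n$, for the Vietoris–Rips complex. Consistency for every density survives (Theorem 4), but uniformity does not (Proposition 3).

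### 1.2 Related Work

The closest statistical result is that of Chazal, Glisse, Labruère, and Michel [8]. They obtain the rate $(\log N/N)^{1/b}$ when every ball of radius $r$ has probability at least $\min\{ar^b,1\}$. Their proof passes through the Hausdorff distance, and its constant depends on $a$. The dumbbell shows that no such hypothesis holds uniformly over density-scaled metrics. We obtain their rate, with $b=n$, without it. Other density-dependent constructions are studied in [5, 10, 23]. Taupin [24] gives rates for estimating conformal distances when the conformal factor is Lipschitz and bounded below.

Samples with unbounded support can have spurious Euclidean homology in their tails. Adler, Bobrowski, and Weinberger [2] call this *crackle*. De Kergorlay [17] removes it for a class of radial light-tailed densities by using Euclidean balls of variable radius. Our theorem allows arbitrary tails, but its conclusion is different: the sample diagram approaches a deterministic diagram, which need not be empty.

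It is known that tree-like parts of a space do not affect Vietoris–Rips homology in positive degrees. See [1, 19] for metric gluings and [4] for trees and hyperbolic spaces. Mémoli and Okutan [21] delete flares from finite metric spaces at a cost below the Gromov–Hausdorff bound, adding the errors of successive deletions. In Theorem 2 the gluings are only approximate, and the error does not depend on how many there are. Our decomposition is a version of the layering partition [9]. Its use in Lemma 1 is related to characterizations of quasi-trees [12, 20].

The diagrams of four-point subsets were studied by Gómez and Mémoli [13]. The principle that small volumes of balls force small width appears in work of Guth [14], and lifetimes are bounded by widths in [3]. Corollary 2 is in the spirit of Korevaar's eigenvalue bounds in a conformal class [18].

### 1.3 Organization

Section 2 fixes notation. In Section 3, we define $\kappa$ and give a condition for it to be finite. We prove uniform convergence in Section 4, using the stability theorem of Section 5. Section 6 contains the lower bounds, and Section 7 treats unknown densities. We conclude in Section 8. Three geometric lemmas are proved in the Appendix.

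## 2 Background

### 2.1 Filtered Complexes

Let $(M,d)$ be a length space. We write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls. Let $Y\subseteq M$ and $r\ge0$. A nonempty finite set $\sigma\subseteq Y$ is a simplex of the *Vietoris–Rips complex* $\mathrm{VR}(Y)_r$ if $\operatorname{diam}\sigma\le2r$. It is a simplex of the *Čech complex* $\check{\mathrm C}(Y)_r$ if $\sigma\subseteq\overline B(y,r)$ for some $y\in M$. Both complexes are empty for $r<0$. The symbol $\Sigma$ denotes either one. A *point cloud* is a nonempty finite subset of $M$.

We use oriented simplicial chains over a fixed field. A map $\pi$ of vertices induces a chain map $\pi_\#$, which sends a simplex to zero if $\pi$ is not injective on it.

### 2.2 Persistence Modules

The *interleaving distance* $d_I$ between two persistence modules is the infimum of the $\eta$ for which they are $\eta$-interleaved. A module is *q-tame* if its structure maps between distinct levels have finite rank. Such modules have persistence diagrams, and $d_I$ equals the bottleneck distance $W_\infty$ between the diagrams [6].

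The *error* of a point cloud $X$ in degree $k$ is
$$
E_k(X):=d_I\big(H_k\Sigma(X),\,H_k\Sigma(M)\big).
$$
The distance between $H_k\Sigma(Y)$ and $H_k\Sigma(Y')$ is at most the Hausdorff distance $d_H(Y,Y')$ [7]. In particular, $E_k(X)$ is continuous in $X$ and is at most $d_H(X,M)$.

### 2.3 Riemannian Geometry

Throughout, $(M,g)$ is a connected Riemannian manifold without boundary, of dimension $n\ge2$. A *weight* is a smooth integrable function $w:M\to(0,\infty)$. We write $d_w$ for the Riemannian distance of $w^{2/n}g$ and $\mu_w=w\,dV$ for its volume measure. A *density* is a weight $f$ with $\mu_f(M)=1$. We write $E_k(f,X)$ for the error in $(M,d_f)$.

A conformal diffeomorphism induces a bijection between densities, and it is an isometry of the corresponding metrics [16]. In [16], distances are also multiplied by $\alpha(N)^{1/n}$, where $\alpha(N)\log N/N\to0$. We omit this factor. Restoring it multiplies every error by $\alpha(N)^{1/n}$, so our upper bound still tends to zero.

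We say that $(M,g)$ satisfies the *Loewner inequality* with constant $\phi>0$ if the following holds. Let $A$ and $A'$ be disjoint compact connected sets with
$$
\operatorname{dist}_g(A,A')\le\min\{\operatorname{diam}_gA,\operatorname{diam}_gA'\}.
$$
If a Borel function $\rho\ge0$ has line integral at least $1$ along every rectifiable path from $A$ to $A'$, then $\int_M\rho^n\,dV\ge\phi$.

Every $n$-Loewner space in the sense of Heinonen and Koskela satisfies this inequality. Examples are $\mathbb R^n$, compact manifolds, and complete manifolds with nonnegative Ricci curvature and Euclidean volume growth [15, Sections 5 and 6]. Uniform domains in $\mathbb R^n$, including bounded convex domains, are also examples [11].

## 3 The Four-Point Constant

For a quadruple $Q=(x_1,x_2,x_3,x_4)$ in a metric space, with indices modulo $4$, put
$$
\operatorname{side}Q:=\max_i d(x_i,x_{i+1}),\qquad
\operatorname{diag}Q:=\min_i d(x_i,x_{i+2}),\qquad
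\ell(Q):=\tfrac12(\operatorname{diag}Q-\operatorname{side}Q).
$$
When $\ell(Q)$ is positive, it is the lifetime of the one-dimensional class of $\mathrm{VR}(Q)$ [13]. We write $\ell_w$ when the metric is $d_w$.

**Definition 1.** The *four-point constant* of $(M,g)$ is
$$
\kappa:=\sup\{\ell_f(Q)\mid f\text{ is a density and }Q\in M^4\}.
$$

The constant is a conformal invariant. It is positive because small squares are nearly Euclidean. By scaling, every weight $w$ satisfies
$$
\ell_w(Q)\le\kappa\,\mu_w(M)^{1/n}.\tag{1}
$$

**Proposition 1.** *If $(M,g)$ satisfies the Loewner inequality with constant $\phi$, then $\kappa\le\frac12\phi^{-1/n}$.*

*Proof.* Let $d=d_f$, suppose that $\ell:=\ell_f(Q)>0$, and let $0<\theta<2\ell$. Let $A_i$ be the image of a path from $x_i$ to $x_{i+1}$ of $d$-length at most $\operatorname{side}Q+\theta$. For $y\in A_1$ and $z\in A_3$, routing both diagonals through $y$ and $z$ gives
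$$
2\operatorname{diag}Q\le d(x_1,x_3)+d(x_2,x_4)\le2\operatorname{side}Q+2\theta+2d(y,z).
$$
Thus $d(A_1,A_3)\ge2\ell-\theta$, and likewise $d(A_2,A_4)\ge2\ell-\theta$.

Relabel so that $A_1$ has the smallest $g$-diameter. It meets both $A_2$ and $A_4$, so the Loewner inequality applies to $A_2$ and $A_4$. Taking $\rho=f^{1/n}/(2\ell-\theta)$ gives $(2\ell-\theta)^{-n}\ge\phi$. Let $\theta\to0$. ∎

**Example 1.** Suppose that $M$ contains an isometric copy of $\mathbb S^{n-1}\times[0,L]$ whose ends can be joined outside the cylinder. Take weights that approximate $1$ on the interior of the cylinder and $0$ elsewhere, and take four points at heights $0,L/4,L/2,3L/4$ on one generating line. In the limit, the sides are $L/4$ and the diagonals are $L/2$. By (1),
$$
\kappa\ge\tfrac18\operatorname{vol}(\mathbb S^{n-1})^{-1/n}L^{1-1/n}.
$$
Attaching a sequence of such handles of unbounded length to $\mathbb R^n$ gives a manifold with $\kappa=\infty$.

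## 4 Convergence Properties of the Density-Scaled Complexes

We begin by describing the part of a space that a sample has to see. Let $(M,d)$ be a length space. Fix any point $o\in M$ and put $h:=d(o,\cdot)$. A *branch at level* $t>0$ is a connected component $D$ of $\{h>t\}$. A branch is open, its boundary is a nonempty subset of $\{h=t\}$, and every path that leaves it meets its boundary. Following almost shortest paths to $o$, we see that
$$
d(x,\partial D)\le h(x)-t\qquad\text{for all }x\in D.\tag{2}
$$

**Definition 2.** A point $p$ is *$\delta$-wide* if there are a branch $D$ and a point $q$ such that $p,q\in\partial D$ and $d(p,q)>\delta$.

A tree has no wide points. In the dumbbell, points deep in the tube are not $\delta$-wide when the tube is much thinner than $\delta$.

**Theorem 1.** *Suppose that $\kappa<\infty$. Let $f$ be any density, and let $X$ consist of $N$ independent points drawn from $f$. For every $\epsilon>0$, with probability at least $1-\epsilon^{-1}e^{-N\epsilon}$, we have*
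$$
E_k(f,X')\le160\,\kappa\,\epsilon^{1/n}
$$
*for all $k\ge1$ and all point clouds $X'\supseteq X$. Consequently, for $N\ge3$,*
$$
\mathbb E\Big[\sup_{k\ge1}E_k(f,X)\Big]\le160\,\kappa\Big(\frac{2\log N}{N}\Big)^{1/n}.
$$

The additional points of $X'$ may be placed anywhere in $M$ after $X$ is known. By Corollary 2 below, the modules involved are q-tame, so these errors are bottleneck distances.

*Proof.* Put $\delta:=16\kappa\epsilon^{1/n}$. By Lemma 1 below, $\mu_f(B(p,\delta/2))\ge\epsilon$ for every $\delta$-wide point $p$. Hence a set of $\delta$-wide points with pairwise distances at least $\delta$ has at most $1/\epsilon$ elements. Let $Z$ be a maximal such set.

The probability that $X$ misses one of the balls $B(z,\delta/2)$ with $z\in Z$ is at most $\epsilon^{-1}e^{-N\epsilon}$. If $X$ meets all of them, then every $\delta$-wide point is within $2\delta$ of $X$. Theorem 2 in Section 5 then gives $E_k(f,X')\le10\delta$, which is the first statement.

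Let $T:=(\sup_{k\ge1}E_k(f,X)/(160\kappa))^n$ and $\epsilon_0:=\log N/N$. Then
$$
\mathbb E[T]\le\epsilon_0+\int_{\epsilon_0}^\infty\epsilon_0^{-1}e^{-N\epsilon}\,d\epsilon=\frac{\log N}{N}+\frac1{N\log N}\le\frac{2\log N}{N}.
$$
Jensen's inequality gives the second statement. ∎

**Corollary 1.** *Let $N\ge3$.*

1. *For each $n\ge2$ there is a constant $C_n$ such that every density on $\mathbb R^n$ has expected error at most $C_n(\log N/N)^{1/n}$ in all positive degrees.*
2. *There is an absolute constant $C$ such that, on every simply connected Riemannian surface of area one, $N$ independent uniform points have expected error at most $C\sqrt{\log N/N}$ in all positive degrees.*

*Proof.* Combine Theorem 1 with Proposition 1. In the second case take $f=1$, and note that the surface is conformal to the sphere, the plane, or the disk. ∎

We now prove the volume estimate. The idea is to collapse the complement of a ball near a wide point, which closes a short segment into a loop to which (1) applies.

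**Lemma 1.** *Suppose that $\kappa<\infty$. If $p$ is $\delta$-wide in $(M,d_f)$, then*
$$
\mu_f\big(B(p,\delta/2)\big)\ge\Big(\frac{\delta}{16\kappa}\Big)^n.
$$

*Proof.* Write $d=d_f$ and $a:=\delta/8$. Choose a branch $D$ at level $t$ and a point $q$ with $p,q\in\partial D$ and $d(p,q)>8a$. Then $t>4a$. Let $0<\theta<a/6$. Choose piecewise smooth unit-speed paths $\gamma$ from $p$ to $o$ and $\gamma'$ from $q$ to $o$, each of length less than $t+\theta$. We have
$$
t-s\le h(\gamma(s))\le t-s+\theta,\qquad d(\gamma(s),\gamma(s'))\ge|s-s'|-\theta,
$$
and the same holds for $\gamma'$. Put
$$
z:=\gamma(2a),\qquad U:=B(z,2a-2\theta)\subseteq B(p,4a),\qquad K:=\overline B(z,2a-3\theta).
$$

We first join $\gamma(4a)$ to $p$ by a path that avoids $U$. It has three parts.

- The part of $\gamma$ from $\gamma(4a)$ to $o$ stays at distance at least $2a-\theta$ from $z$.
- The path $\gamma'$ avoids $U$. Indeed, if $\gamma'(s)\in U$, then $h(\gamma'(s))>t-4a+2\theta$, so $s<4a$. This would give $d(p,q)\le d(p,\gamma'(s))+s<8a$.
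- On $\overline D$ we have $h\ge t$, so $d(z,\overline D)\ge2a-\theta$. The connected set $\overline D$ thus lies in one component of the open set $\{d(z,\cdot)>2a-2\theta\}$. That component contains a piecewise smooth path from $q$ to $p$.

Let $L$ be the total $d$-length of these three parts.

For $0<\tau<1$, choose a smooth function $\chi:M\to[\tau,1]$ that equals $1$ on $K$ and $\tau$ outside $U$. The weight $w:=\chi^nf$ satisfies $d_w\le d$ and
$$
\mu_w(M)\le\mu_f(B(p,4a))+\tau^n.
$$
Let $Q:=(\gamma(0),\gamma(a),\gamma(2a),\gamma(3a))$. In the metric $d_w$, three sides of $Q$ are at most $a$. The path constructed above shows that the fourth is at most $a+\tau L$.

Any path either stays in $K$ or leaves it, so
$$
d_w(x,y)\ge\min\{d(x,y),\ d(x,M\setminus K)+d(y,M\setminus K)\}.
$$
The distance to $M\setminus K$ is at least $2a-3\theta$ from $z$, and at least $a-3\theta$ from each of $\gamma(a)$ and $\gamma(3a)$. Both diagonals of $Q$ are therefore at least $2a-6\theta$. By (1),
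$$
\tfrac12(a-6\theta-\tau L)\le\kappa\big(\mu_f(B(p,4a))+\tau^n\big)^{1/n}.
$$
Let $\tau\to0$ and then $\theta\to0$. ∎

## 5 Stability

The following theorem involves neither a measure nor a manifold.

**Theorem 2.** *Let $(M,d)$ be a length space with a base point $o$, and let $\delta>0$. Let $X$ be a point cloud such that $d(p,X)\le2\delta$ for every $\delta$-wide point $p$. Then $H_k\Sigma(X)$ and $H_k\Sigma(M)$ are $10\delta$-interleaved for every $k\ge1$.*

One interleaving map is induced by inclusion. We construct the other as a sum of chain maps, one for each piece of $M$ that is close to $X$. In this section, "wide" means $\delta$-wide.

### 5.1 A Tree of Branches

Let $\mathcal T$ consist of $M$ and of all branches $D$ whose level $t_D$ is a positive integer multiple of $\delta$ and whose boundary contains a point that is not wide. Choose such a point $c_D$, so that $\partial D\subseteq\overline B(c_D,\delta)$. Put $t_M:=0$ and $c_M:=o$. For every $D\in\mathcal T$, we have
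$$
d(x,c_D)\le h(x)-t_D+\delta\qquad(x\in D),\tag{3}
$$
$$
d(x,c_D)+d(c_D,y)\le d(x,y)+2\delta\qquad(x\in D,\ y\notin D).\tag{4}
$$
The first inequality follows from (2). The second holds because every path from $x$ to $y$ meets $\partial D$.

Any two members of $\mathcal T$ are nested or disjoint, and each point lies in only finitely many members. A *child* of $D$ is a maximal member properly contained in $D$. Define $\pi_D:M\to M$ by
$$
\pi_D(x):=\begin{cases}c_D,&x\notin D,\\ c_F,&x\in F\text{ for a child }F\text{ of }D,\\ x,&\text{otherwise.}\end{cases}
$$
The *piece* of $D$ is $P_D:=\pi_D(M)$. If $F$ is a child of $D$, then $c_F\in\overline F\subseteq D$. Moreover, $c_F$ lies in no child of $D$, because the children are disjoint open sets. Hence $P_D$ consists of $c_D$ and the points of $D$ that lie in no child. We call $D$ *short* if $h\le t_D+\delta$ on $P_D$, and *long* otherwise.

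**Lemma 2.** *If $D$ is short, then $\operatorname{diam}P_D\le4\delta$. If $D$ is long, then every point of $P_D$ is within $6\delta$ of $X$.*

*Proof.* By (3), the points of $P_D$ with $h\le t_D+\delta$ are within $2\delta$ of $c_D$. This proves the first statement.

Suppose that $x\in P_D$ and $t_D+i\delta<h(x)\le t_D+(i+1)\delta$ for an integer $i\ge1$. For $1\le j\le i$, let $D_j$ be the branch at level $t_D+j\delta$ that contains $x$. Since $x$ lies in no child of $D$, we have $D_j\notin\mathcal T$. Thus every point of $\partial D_j$ is wide. Applying (2) to $D_i$ gives $d(x,X)\le3\delta$.

If $D$ is long, such an $x$ exists. By (3), the points of $\partial D_1$ are within $2\delta$ of $c_D$, so $d(c_D,X)\le4\delta$. The points of $P_D$ with $h\le t_D+\delta$ are therefore within $6\delta$ of $X$. ∎

To treat both complexes at once, we define, for a nonempty finite set $\sigma$,
$$
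I_\eta(\sigma):=\Big\{p\in M\ \Big|\ d(y,p)\le\max_{x\in\sigma}d(y,x)+\eta\text{ for all }y\in M\Big\}.
$$
This set contains $\sigma$ and increases with $\sigma$. If $\sigma\in\Sigma(M)_r$, then every nonempty finite subset of $I_\eta(\sigma)$ is a simplex of $\Sigma(M)_{r+\eta}$. For the Čech complex, take $y$ to be the center of a ball of radius $r$ that contains $\sigma$. For the Vietoris–Rips complex, apply the definition twice to get $\operatorname{diam}I_\eta(\sigma)\le\operatorname{diam}\sigma+2\eta$.

**Lemma 3.** *Suppose that $\pi_D$ is not constant on $\sigma$, and let $u\in\pi_D(\sigma)$ and $s\ge0$. If $d(p,u)\le d(u,\sigma)+s$, then $p\in I_{2\delta+s}(\sigma)$.*

*Proof.* This is immediate if $u\in\sigma$. Otherwise $u=c_F$, where $F$ is $D$ or a child of $D$. Because $\pi_D$ is not constant on $\sigma$, the set $\sigma$ meets both $F$ and its complement. Given $y\in M$, choose $x\in\sigma$ so that exactly one of $x$ and $y$ lies in $F$. By (4),
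$$
d(y,p)\le d(y,c_F)+d(c_F,x)+s\le d(y,x)+2\delta+s.\qquad∎
$$

**Lemma 4.** *For all $x,y\in M$, we have the identity of $0$-chains*
$$
\sum_{D\in\mathcal T}\big([\pi_D(y)]-[\pi_D(x)]\big)=[y]-[x].
$$

*Proof.* Let $M=D_0\supset\dots\supset D_m$ be the members that contain $x$. For all other members, $\pi_D(x)=c_D$. Therefore
$$
\sum_D\big([\pi_D(x)]-[c_D]\big)=\sum_{i<m}\big([c_{D_{i+1}}]-[c_{D_i}]\big)+[x]-[c_{D_m}]=[x]-[o].
$$
Subtract this from the corresponding identity for $y$. ∎

### 5.2 Proof of Theorem 2

Let $\nu_X:M\to X$ be a nearest-point map, and let $\nu_M$ be the identity. On chains of positive degree, define
$$
\Phi:=\sum_{D\text{ long}}(\nu_X\pi_D)_\#.
$$
A term vanishes on a simplex $\sigma$ whenever $\pi_D$ is constant on $\sigma$, and in particular whenever $D$ misses $\sigma$. Thus the sum is finite on each chain. By Lemmas 2 and 3, the vertices of $\Phi\sigma$ lie in $X\cap I_{8\delta}(\sigma)$. Each term is a chain map, so for $k\ge1$ we obtain linear maps
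$$
\Phi_*:H_k\Sigma(M)_r\to H_k\Sigma(X)_{r+10\delta}.
$$
They commute with the structure maps because $\Phi$ does not depend on $r$. To see that $\Phi_*$ and the inclusion form an interleaving, it suffices to prove the following.

*Claim.* Let $Y$ be $X$ or $M$, and let $z$ be a $k$-cycle of $\Sigma(Y)_r$ with $k\ge1$. Then $z$ and $\Phi z$ are homologous in $\Sigma(Y)_{r+10\delta}$.

*Step 1: the cycle splits over the pieces.* Define $\Psi$ on the chains of $\Sigma(Y)_r$ to be the identity in degree zero and $\sum_{D\in\mathcal T}(\nu_Y\pi_D)_\#$ in positive degrees. It commutes with the boundary term by term in degrees at least two, and by Lemma 4 in degree one.

If $\sigma\subseteq Y$, then $d(\nu_Y(u),u)\le d(u,\sigma)$ for every $u$. By Lemma 3, the vertices of $\Psi\sigma$ lie in $Y\cap I_{2\delta}(\sigma)$. The complex of all nonempty finite subsets of this set is acyclic, increases with $\sigma$, and lies in $\Sigma(Y)_{r+2\delta}$. It carries both $\Psi$ and the inclusion. Two augmentation-preserving chain maps with a common acyclic carrier are chain homotopic [22, §13]. Hence $z$ is homologous in $\Sigma(Y)_{r+2\delta}$ to
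$$
\sum_{D\in\mathcal T}(\nu_Y\pi_D)_\#z.
$$

*Step 2: the short pieces contribute boundaries.* Let $D$ be short, and suppose that $(\nu_Y\pi_D)_\#z\ne0$. Then $\pi_D$ is not constant on some simplex $\sigma$ of $z$. Fix $u\in\pi_D(\sigma)$. For every $v\in P_D$, Lemma 2 gives
$$
d(\nu_Y(v),u)\le d(v,\sigma)+4\delta\le d(u,\sigma)+8\delta.
$$
By Lemma 3, $\nu_Y(P_D)\subseteq I_{10\delta}(\sigma)$. The entire cycle $(\nu_Y\pi_D)_\#z$ therefore lies in one simplex of $\Sigma(Y)_{r+10\delta}$. Since $k\ge1$, it is a boundary there.

*Step 3: the long pieces contribute $\Phi z$.* If $Y=X$, the remaining sum is exactly $\Phi z$. Let $Y=M$, let $D$ be long, and let $\sigma\in\Sigma(M)_r$. If $\pi_D$ is not constant on $\sigma$, then $\pi_D(\sigma)\cup\nu_X\pi_D(\sigma)\subseteq I_{8\delta}(\sigma)$. If $\pi_D$ is constant on $\sigma$, this union consists of at most two points, at distance at most $6\delta$. So $\pi_D$ and $\nu_X\pi_D$ are contiguous simplicial maps into $\Sigma(M)_{r+8\delta}$, and they send $z$ to homologous cycles. This proves the claim and the theorem. ∎

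### 5.3 Compactness of the Set of Diagrams

**Corollary 2.** *Suppose that $\kappa<\infty$, and let $k\ge1$. For every density $f$, the module $H_k\Sigma(M)$ of $(M,d_f)$ is q-tame. Given $\delta>0$, put $m:=(16\kappa/\delta)^n$. The diagram of this module has at most $m^{k+1}$ points with lifetime greater than $20\delta$, and they all lie in $[0,(m+10)\delta]^2$. In particular, as $f$ varies, these diagrams form a totally bounded set for $W_\infty$.*

*Proof.* Take $X$ to be the set $Z$ from the proof of Theorem 1, or a single point if $Z$ is empty. Then $\Sigma(X)$ has at most $m^{k+1}$ simplices of dimension $k$. The structure maps of $H_k\Sigma(M)$ of shift $10\delta$ factor through $H_k\Sigma(X)$. Since $\delta$ is arbitrary, the module is q-tame. The bound on the number of points follows because the two diagrams are within $10\delta$ of each other.

In the proof of Lemma 2, the boundaries of $D_1,\dots,D_i$ supply $i$ wide points with pairwise distances at least $\delta$. Hence $i\le m$. By (3) and Lemma 2, $\nu_X(P_D)\subseteq\overline B(c_D,(m+8)\delta)$ for every long $D$. Thus $\Phi_*=0$ when $r\ge m\delta$. By the claim in Section 5.2, the structure map from $r$ to $r+10\delta$ then vanishes. A point with lifetime greater than $20\delta$ must therefore die by level $(m+10)\delta$. ∎

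## 6 Lower Bounds

**Theorem 3.** *Let $X$ consist of $N$ independent points drawn from $f$. We allow $\kappa=\infty$.*

1. *For every $N\ge4$, we have $\ \sup_f\mathbb E[E_1(f,X)]\ge\kappa N^{-1/n}/100$.*
2. *There is a constant $c_n>0$, depending only on $n$, such that for every fixed density $f$,*
$$
\mathbb P\big[E_1(f,X)\ge c_n(\log N/N)^{1/n}\big]\to1\qquad\text{as }N\to\infty.
$$

Together with Theorem 1, this answers the question of the introduction.

**Corollary 3.** *Let $R_N:=\sup_f\mathbb E[\sup_{k\ge1}E_k(f,X)]$. If $\kappa<\infty$, then $R_N$ has exact order $(\log N/N)^{1/n}$. If $\kappa=\infty$, then $R_N=\infty$ for every $N\ge4$.*

Both parts of Theorem 3 rest on the next lemma. It uses the observation of [7] that one-dimensional classes of a geodesic space are born at level zero.

**Lemma 5.** *Let $Q$ be a quadruple in a length space $M$, let $\theta>0$, and let $X$ be a point cloud. Suppose that each point of $Q$ is within $\theta$ of $X$. Suppose also that each point of $X$ is either within $\theta$ of $Q$ or at distance at least $\operatorname{diag}Q$ from $Q$. Then $E_1(X)\ge\ell(Q)/2-\theta$.*

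*Proof.* Write $\mathbb U=H_1\Sigma(M)$ and $\mathbb V=H_1\Sigma(X)$. The maps $\mathbb U_s\to\mathbb U_r$ are surjective for $0<s\le r$. For the Vietoris–Rips complex, subdivide the edges of a cycle repeatedly at approximate midpoints. For the Čech complex, first subdivide each edge at the center of a ball of radius $r$ that contains it, and then proceed in the same way. Each subdivision changes the cycle by the boundary of a triangle at level $r$.

Put $b:=\frac12\operatorname{side}Q$ and $e:=\frac12\operatorname{diag}Q$. Then $\ell(Q)=e-b\le b$, and the points of $Q$ are pairwise at least $2\ell(Q)$ apart. Suppose that $\mathbb U$ and $\mathbb V$ are $\eta$-interleaved with $0\le\eta<\ell(Q)/2-\theta$.

Give the label $i$ to the points of $X$ within $\theta$ of $x_i$, and give the label $1$ to the remaining points. For $r<e-\theta$, the labels define a simplicial map $\lambda$ from $\Sigma(X)_r$ to the cycle graph on four vertices. If $r<b-\theta$, then $\lambda$ misses an edge, so $\lambda_*=0$ on $\mathbb V_r$. If $b+\theta<r<e-\theta$, then $\lambda_*\ne0$ on $\mathbb V_r$.

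Choose $r>b+\theta$ with $r+2\eta<e-\theta$, and choose $s>0$ with $s+\eta<b-\theta$. The map $\mathbb V_r\to\mathbb V_{r+2\eta}$ factors through $\mathbb U_{r+\eta}$, onto which $\mathbb U_s$ surjects. Its image is therefore contained in the image of $\mathbb V_{s+\eta}$. But $\lambda_*$ vanishes on the second image and not on the first, a contradiction. ∎

*Proof of Theorem 3.* (1) Choose a density $f_0$ and a quadruple $Q$ with $\ell_{f_0}(Q)>0$. The weight $w:=f_0/N$ has mass $1/N$, and $\ell_w(Q)=N^{-1/n}\ell_{f_0}(Q)$. Apply Lemma 6 of the Appendix four times, adding mass $(1-1/N)/4$ at each point of $Q$. We obtain a density $f$ with $d_w\le d_f\le d_w+4\theta$, for which the $i$th added mass lies within $4\theta$ of $x_i$.

Regard $\mu_f$ as a mixture of $\mu_w$ and the four added masses. With probability at least
$$
\Big(1-\frac1N\Big)^N\frac{4!}{4^4}\ge\frac3{128},
$$
all sample points come from the added masses and all four masses are represented. In that event, Lemma 5 gives $E_1(f,X)\ge\ell_w(Q)/2-5\theta$. Let $\theta\to0$, take the supremum over $f_0$ and $Q$, and note that $3/256>1/100$.

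(2) We work in $(M,f^{2/n}g)$. Define $r$ by $v_n(4r)^n=\log N/(3N)$, where $v_n$ is the volume of the Euclidean unit ball. Below, $c$ denotes positive constants that do not depend on $N$, and $N$ is large.

In a fixed compact set with nonempty interior, choose at least $cN/\log N$ points $y$ for which the balls $B(y,4r)$ are disjoint. In normal coordinates these balls are $(1+o(1))$-bi-Lipschitz to Euclidean balls, uniformly in $y$. Let $Q_y$ have normal coordinates $(re_1,re_2,-re_1,-re_2)$. Then
$$
\operatorname{diag}Q_y=(2+o(1))r,\qquad\ell(Q_y)=(1-2^{-1/2}+o(1))r.
$$
Let $F_y$ be $B(y,4r)$ minus the four balls of radius $r/20$ about the points of $Q_y$. We have $\mu_f(F_y)\le\log N/(2N)$, and each of the four small balls has mass at least $c\log N/N$.

Let $S$ count the $y$ for which $X$ misses $F_y$. Then $\mathbb E[S]\ge cN^{1/2}/\log N\to\infty$. The events that $X$ misses two disjoint sets are negatively correlated, because $1-p-q\le(1-p)(1-q)$. Hence $\operatorname{Var}S\le\mathbb E[S]$.

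Let $S'$ count the $y$ for which $X$ misses $F_y$ and also misses one of the four small balls. The same inequality gives $\mathbb E[S']\le4N^{-c}\,\mathbb E[S]$. By the inequalities of Chebyshev and Markov, $S>\mathbb E[S]/2>S'$ with probability tending to one. In that event, Lemma 5 applies to some $Q_y$ with $\theta=r/20$, and it gives $E_1(f,X)\ge r/20$. We may take $c_n=(3v_n)^{-1/n}/80$. ∎

The restriction to positive degrees is necessary on every manifold that we consider.

**Proposition 2.** *For every $N\ge2$, we have $\sup_f\mathbb E[E_0(f,X)]=\infty$. The expected Hausdorff distance from $X$ to $(M,d_f)$ is therefore also unbounded over $f$.*

*Proof.* Fix distinct points $x,y$ and a large $L$. By Lemma 7 of the Appendix, there is a weight of mass $1/N$ for which $x$ and $y$ are at distance at least $L$. Use Lemma 6 to add half of the missing mass at each point. With probability at least $1/8$, the sample lies within $2\theta$ of $\{x,y\}$ and has points near both. Then $\Sigma(X)_r$ is disconnected for $0\le r<L/2-2\theta$, while $\Sigma(M)_r$ is connected for all $r>0$. Hence $E_0(f,X)\ge L/4-\theta$. ∎

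**Remark 1.** On $\mathbb R^n$, Hickok's exponent is the only one that admits a uniform bound. Consider the metrics $f^{2q}g$, which include the Euclidean metric ($q=0$) and the Fermat metrics ($q<0$). For a fixed $f$ and $N\ge4$, Lemma 5 shows that the expected error in degree one is positive. Replacing $f(x)$ by $s^{-n}f(x/s)$ multiplies it by $s^{1-nq}$. Its supremum over $f$ is thus infinite unless $q=1/n$.

## 7 Estimation with an Unknown Density

In this section, $M=\mathbb R^n$ with $n\ge2$, and we use the Vietoris–Rips complex. We write $\operatorname{dgm}_k(Y,f)$ for the degree-$k$ diagram of $Y$ in the metric $d_f$. Because Lemma 1 holds with the same constant for all densities, we can apply it to an estimate of $f$ whose tails we do not control.

**Theorem 4.** *Let $f$ be any density on $\mathbb R^n$, and let $X_N$ be the first $N$ points of an independent sequence drawn from $f$. Let $\hat f_N$ be densities that almost surely converge to $f$ uniformly on compact sets. Then, almost surely,*
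$$
\sup_{k\ge1}W_\infty\big(\operatorname{dgm}_k(X_N,\hat f_N),\ \operatorname{dgm}_k(\mathbb R^n,f)\big)\to0.
$$

The Gaussian kernel estimate with bandwidth $b_N=N^{-1/(n+4)}$ satisfies the hypothesis for every $f$. Its mean converges locally uniformly because $f$ is continuous and integrable. On a compact set, the kernels being averaged have size and variance $O(b_N^{-n})$ and Lipschitz constant $O(b_N^{-n-1})$. Bernstein's inequality on a grid of polynomial size, followed by the Borel–Cantelli lemma, then controls the deviation from the mean.

*Proof.* Fix $0<\epsilon<1$ and put $\delta:=16\kappa\epsilon^{1/n}$. Choose a closed Euclidean ball $K$ with $\mu_f(K)>1-\epsilon$, and put $A:=2\max_Kf$. Choose a finite set $Z\subseteq K$ that is $\delta A^{-1/n}$-dense in $K$ for the Euclidean metric. Almost surely, for large $N$, the set $X_N\cap K$ is equally dense, $\hat f_N\le A$ on $K$, and $\mu_{\hat f_N}(K)>1-\epsilon$.

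For either of the densities $f$ and $\hat f_N$, Lemma 1 shows that the ball of radius $\delta/2$ about any $\delta$-wide point meets $K$. Every such point is then within $2\delta$ of $Z$ and within $2\delta$ of $X_N$. Three applications of Theorem 2 give
$$
W_\infty\big(\operatorname{dgm}_k(X_N,\hat f_N),\operatorname{dgm}_k(\mathbb R^n,f)\big)\le30\delta+W_\infty\big(\operatorname{dgm}_k(Z,\hat f_N),\operatorname{dgm}_k(Z,f)\big).
$$
The last term is at most $\frac12\max_{Z\times Z}|d_{\hat f_N}-d_f|$, which tends to zero by Lemma 8 of the Appendix. Let $\epsilon\to0$ along a sequence. ∎

There is no uniform rate in Theorem 4, and no other estimator has one in all positive degrees. A sample cannot detect a thin channel of low density, but such a channel changes distances.

**Proposition 3.** *There is a constant $c>0$, depending only on $n$, with the following property. For every $N$ and every estimator $T$ of a diagram from $N$ sample points, some density $f$ satisfies*
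$$
\mathbb P\big[W_\infty(T(X_N),\operatorname{dgm}_n(\mathbb R^n,f))\ge c\big]\ge\tfrac13.
$$

*Proof.* Let $f_0$ be proportional to $(1+|x|^2)^{-n}$. Then $(\mathbb R^n,d_{f_0})$ is a round sphere minus a point, so it has the diagrams of the sphere. The fundamental class gives a bar in degree $n$ [19]. Let $3c>0$ be the distance from this diagram to the empty diagram.

Choose a polygonal path $G$ that is $c/4$-dense for $d_{f_0}$, and let $L$ be its $d_{f_0}$-length. Choose a smooth $\chi:\mathbb R^n\to[\tau,1]$ that equals $\tau$ on $G$ and equals $1$ outside a set of $\mu_{f_0}$-measure at most $\tau$. Let $f_1$ be the density proportional to $\chi^nf_0$. The $d_{f_1}$-diameter of $\mathbb R^n$ is at most $(1-\tau)^{-1/n}(c/2+\tau L)$.

For small $\tau$, this diameter is less than $c$, so the two diagrams are more than $2c$ apart. For small $\tau$, the two laws of $X_N$ are also within $1/3$ in total variation. The events that $T$ is at distance less than $c$ from the first diagram and from the second are disjoint. Their probabilities under the respective laws thus sum to at most $4/3$, and one of them is at most $2/3$. ∎

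## 8 Conclusions and Discussion

In dimensions $n\ge2$, density scaling makes the sample size for positive-degree persistence independent of the density exactly when the four-point constant is finite. A sample can miss regions of arbitrarily large diameter, but a finite constant forces those regions to be tree-like.

The limit in our theorems is the diagram of the density-scaled manifold, which depends on $f$. We do not obtain a sample size that reveals $H_*(M)$ for every density, since the corresponding bars can be arbitrarily short. Also, Theorem 4 uses exact distances for the estimated density. It does not analyze the nearest-neighbor approximation of those distances that is implemented in [16].

We have proved sharpness of the rate only in degree one, and we have not optimized the constants or the exponent in Corollary 2. In view of Proposition 3, it would be useful to identify the classes of densities for which the uniform rate can be attained from the point cloud alone.

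## Appendix: Riemannian Geometry Lemmas

**Lemma 6.** *Let $w$ be a weight, let $x\in M$, and let $m,\theta>0$. There is a weight $w'\ge w$ such that $\int_M(w'-w)\,dV=m$, the support of $w'-w$ lies within $d_{w'}$-distance $\theta$ of $x$, and $d_w\le d_{w'}\le d_w+\theta$.*

*Proof.* Choose coordinates near $x$ in which $g$-lengths and Euclidean lengths agree up to a factor of $2$, and in which $w^{1/n}\le A$. Let $B$ be the closed coordinate ball of radius $s$ about $x$. In its interior, choose $J$ disjoint closed balls with centers $y_j$ and a common radius $s'$. Fix a smooth function $0\le\psi\le1$ supported in the open unit ball, with integral $\beta>0$. Put
$$
w'(u):=w(u)+\lambda^n\sum_{j=1}^J\psi\Big(\frac{u-y_j}{s'}\Big),
$$
where $\lambda$ is chosen so that the added mass is $m$. Then $m\ge2^{-n}\beta J(\lambda s')^n$.

To join two points of $B$, first move each of them radially out of any small ball that contains it. Then follow the straight segment, going around the small balls along their boundaries. The detours are possible because $n\ge2$, and they multiply the Euclidean length by at most $\pi/2$. Hence
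$$
\operatorname{diam}_{d_{w'}}B\le2\pi As+4(A+\lambda)s'\le(2\pi+4)As+8\Big(\frac{m}{\beta J}\Big)^{1/n}.
$$
This is less than $\theta$ if $s$ is small and $J$ is large. Finally, given any path in $M$, replace the part between its first and last visits to $B$ by a path of $d_{w'}$-length less than $\theta$. This shows that $d_{w'}\le d_w+\theta$. ∎

**Lemma 7.** *For distinct $x,y\in M$ and any $m,L>0$, there is a weight $w$ of mass $m$ with $d_w(x,y)\ge L$.*

*Proof.* This is the classical fact that a point has zero $n$-capacity. Take coordinates $u$ centered at $x$ whose unit ball excludes $y$. To a fixed weight, add $(|u|\log(1/|u|))^{-n}$ times a smooth cutoff that equals $1$ on $\{1/j\le|u|\le1/2\}$ and is supported in $\{0<|u|<3/4\}$. The masses stay bounded as $j\to\infty$ because $n\ge2$. The distance from $x$ to $y$ tends to infinity because $\int_0^{1/2}dr/(r\log(1/r))=\infty$. Rescale to mass $m$. ∎

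**Lemma 8.** *If densities $f_j$ on $\mathbb R^n$ converge to a density $f$ uniformly on compact sets, then $d_{f_j}(x,y)\to d_f(x,y)$ for all $x,y$.*

*Proof.* Measuring a fixed path gives $\limsup_jd_{f_j}(x,y)\le d_f(x,y)$.

For the reverse inequality, let $S_R$ be the Euclidean sphere of radius $R>\max\{|x|,|y|\}$ about the origin. If a path from $x$ to $y$ meets $S_R$, then its parts before the first visit and after the last visit lie in the closed ball of radius $R$. On that ball $f_j/f\to1$ uniformly. Hence
$$
d_f(x,y)\le\liminf_jd_{f_j}(x,y)+\operatorname{diam}_{d_f}S_R.
$$
Each function $d_f(z,\cdot)$ is locally Lipschitz, with local Lipschitz constant at most $f^{1/n}$. Morrey's inequality with exponent $n$ on the $(n-1)$-dimensional sphere gives
$$
(\operatorname{diam}_{d_f}S_R)^n\le C_nR\int_{S_R}f.
$$
Since $f$ is integrable and $\int_1^\infty dR/R=\infty$, the right side tends to zero along some sequence $R\to\infty$. ∎

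## References

1. Adamaszek, M., Adams, H., Gasparovic, E., Gommel, M., Purvine, E., Sazdanovic, R., Wang, B., Wang, Y., Ziegelmeier, L.: On homotopy types of Vietoris–Rips complexes of metric gluings. Journal of Applied and Computational Topology **4**, 425–454 (2020)
2. Adler, R.J., Bobrowski, O., Weinberger, S.: Crackle: The homology of noise. Discrete & Computational Geometry **52**, 680–704 (2014)
3. Balitskiy, A., Coskunuzer, B., Mémoli, F.: Geometric bounds for persistence. arXiv:2403.13980 (2024)
4. Bauer, U., Roll, F.: Gromov hyperbolicity, geodesic defect, and apparent pairs in Vietoris–Rips filtrations. arXiv:2112.06781 (2021)
5. Berry, T., Sauer, T.: Consistent manifold representation for topological data analysis. Foundations of Data Science **1**, 1–38 (2019)
6. Chazal, F., de Silva, V., Glisse, M., Oudot, S.: The Structure and Stability of Persistence Modules. Springer (2016)
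7. Chazal, F., de Silva, V., Oudot, S.: Persistence stability for geometric complexes. Geometriae Dedicata **173**, 193–214 (2014)
8. Chazal, F., Glisse, M., Labruère, C., Michel, B.: Convergence rates for persistence diagram estimation in topological data analysis. Journal of Machine Learning Research **16**, 3603–3635 (2015)
9. Chepoi, V., Dragan, F.: A note on distance approximating trees in graphs. European Journal of Combinatorics **21**, 761–766 (2000)
10. Fernández, X., Borghini, E., Mindlin, G., Groisman, P.: Intrinsic persistent homology via density-based metric learning. Journal of Machine Learning Research **24** (2023)
11. Gehring, F.W., Martio, O.: Quasiextremal distance domains and extension of quasiconformal mappings. Journal d'Analyse Mathématique **45**, 181–206 (1985)
12. Georgakopoulos, A., Papasoglu, P.: Graph minors and metric spaces. arXiv:2305.07456 (2023)
13. Gómez, M., Mémoli, F.: Curvature sets over persistence diagrams. arXiv:2103.04470 (2021)
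14. Guth, L.: Volumes of balls in Riemannian manifolds and Uryson width. arXiv:1504.07886 (2015)
15. Heinonen, J., Koskela, P.: Quasiconformal maps in metric spaces with controlled geometry. Acta Mathematica **181**, 1–61 (1998)
16. Hickok, A.: A family of density-scaled filtered complexes. arXiv:2112.03334 (2021)
17. de Kergorlay, H.-L.: Random Čech complexes on $\mathbb R^d$: decrackling the noise with local scalings. arXiv:1912.10548 (2019)
18. Korevaar, N.: Upper bounds for eigenvalues of conformal metrics. Journal of Differential Geometry **37**, 73–93 (1993)
19. Lim, S., Mémoli, F., Okutan, O.B.: Vietoris–Rips persistent homology, injective metric spaces, and the filling radius. arXiv:2001.07588 (2020)
20. Manning, J.F.: Geometry of pseudocharacters. Geometry & Topology **9**, 1147–1185 (2005)
21. Mémoli, F., Okutan, O.B.: Quantitative simplification of filtered simplicial complexes. arXiv:1801.02812 (2018)
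22. Munkres, J.R.: Elements of Algebraic Topology. Addison-Wesley (1984)
23. Siu, C., Samorodnitsky, G., Yu, C.L., Yao, A.: Detection of small holes by the scale-invariant robust density-aware distance (RDAD) filtration. arXiv:2204.07821 (2022)
24. Taupin, J.: Estimation of conformal metrics. arXiv:2602.16466 (2026)
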